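# Minimax Optimal Convolutions for GCNs in Regression Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph convolutional network (GCN) denoises a signal by applying one convolution repeatedly. We determine how close such a network can come to the minimax risk on an arbitrary connected graph, when neighboring signal values differ by at most $\Delta$. Every graph has a single convolution, obtained by reweighting its edges, for which tuning the depth alone attains the minimax risk for all $\Delta\le1$ within a factor $\log^{2+o(1)}(1/\Delta)$. This factor does not depend on the size or topology of the graph, and the exponent $2$ is optimal. The depth can be chosen from the data, and the same convolution remains nearly optimal when labels are missing at random. Standard convolutions can be much worse. On graphs of bounded degree, GraphSAGE attains the square root of the minimax risk up to logarithms, and this guarantee is sharp. On some $7$-regular graphs the minimax risk is about $\Delta^2$, while every linear network built from locally defined convolutions has error at least about $\Delta$, whatever its depth, width or training procedure.

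## 1 INTRODUCTION

To use a graph convolutional network (Kipf and Welling, 2017), one has to choose a convolution and a depth. Chen et al. (2025) studied these choices statistically for the original GCN convolution and for GraphSAGE (Hamilton et al., 2017). They bounded the error by a bias term and a variance term, and found local topologies in which the variance decays slowly with the depth.

Their work leaves open how these networks compare with the best possible estimator. It also leaves open whether an unfavorable topology is an obstacle for GCNs as such, or only for the usual convolutions. We answer both questions for linear GCNs in their model.

**Statistical Setting.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes. We observe
$$Y_i=f_i^*+\varepsilon_i,\qquad i\in\mathcal V,$$
with independent standard normal $\varepsilon_i$. The signal belongs to
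$$\mathcal F_\Delta=\{f\in\mathbb R^n:\ |f_i-f_j|\le\Delta\ \text{ for all }(i,j)\in\mathcal E\},\qquad 0<\Delta\le1 .$$
This is the first smoothness condition in Assumption 1 of Chen et al. (2025). The minimax risk is
$$\mathcal R^*_\Delta=\inf_{\hat f}\sup_{f^*\in\mathcal F_\Delta}\frac1n\,\mathbb E\|\hat f-f^*\|_2^2 .$$
The infimum runs over all estimators, including nonlinear graph neural networks. A linear estimator $KY$, with a deterministic matrix $K$, has worst-case risk
$$\mathcal R_\Delta(K)=\sup_{f\in\mathcal F_\Delta}\frac1n\|(K-I)f\|_2^2+\frac1n\|K\|_F^2 .$$
This formula only requires centered, uncorrelated noise of variance one. Throughout the paper,
$$\ell:=\log(16/\Delta).$$

**Contributions.**

- For every graph we construct one convolution $P_*$ such that, for every $\Delta$, the GCN $P_*^LY$ of a suitable depth is minimax optimal within a factor $C\ell^2(\log\ell)^4$ (Theorem 1).
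- The exponent $2$ cannot be lowered. On some graphs, every linear GCN with fixed nonnegative convolutions loses a factor $c\,\ell^2/(\log\ell)^4$ (Theorem 2).
- Standard convolutions obey a square-root law. On graphs of bounded degree, GraphSAGE attains the risk $\sqrt{\mathcal R_\Delta^*}$ up to logarithms (Theorem 3). No linear network built from locally defined convolutions can guarantee more, even with weights chosen by an oracle (Theorem 4).
- We express the optimal rate through neighborhood sizes (Proposition 1). For known $\Delta$, we give a GCN that is optimal at every node up to a universal constant, with a depth independent of the graph (Proposition 2).

## 2 RELATED WORK

*Minimax rates on graphs* are known for grids (Sadhanala et al., 2016), under growth conditions on the Laplacian eigenvalues (Kirichenko and van Zanten, 2018), and for neighborhood graphs of Euclidean samples (Green et al., 2021). Lipschitz regression has been studied for doubling measures (Kpotufe, 2011) and, with design-dependent local rates, in dimension one (Schmidt-Hieber and Zamolodtchikov, 2024). We impose no growth or doubling condition.

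*Linear estimators* are nearly minimax over symmetric polytopes (Javanmard and Zhang, 2012; Juditsky and Nemirovski, 2018). These are the closest general results. Applied to $\mathcal F_\Delta$ modulo constants, they give a dense matrix that depends on $\Delta$, with a guaranteed factor of order at least $\log|\mathcal E|$. Theorem 1 uses the powers of one matrix supported on the edges, and its factor stays bounded as the graph grows. Like Juditsky and Nemirovski, we follow Pinsker (1980) in taking a Gaussian prior from a convex program. To remove the dependence on $n$, we repair this prior locally.

*Edge reweighting* is the subject of the fastest mixing problem (Boyd et al., 2004; Sun et al., 2006; Kwok et al., 2022; Olesker-Taylor and Zanetti, 2021). Our semidefinite program is a relative of those used there. It controls the number of small eigenvalues, and we need one weighting that works at all scales. The proof of Theorem 3 uses spectral embeddings in the manner of Lyons and Oveis Gharan (2018).

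*Statistical theory for GCNs* has advanced in other models since Chen et al. (2025). Chen et al. (2026) obtain rates when the regression function is itself a graph filter of node features followed by a smooth readout. Laha et al. (2026) prove a lower bound for GCNs on contaminated random geometric graphs. We are not aware of an earlier comparison of GCNs with the minimax risk of an arbitrary given graph.

**Notation.** The path distance is $\rho(i,j)$, and $\mathcal N^r(i)=\{j:\rho(i,j)\le r\}$. The adjacency and degree matrices are $A$ and $D$, and $\mathcal L=D-A$. For edge weights $w\in[0,\infty)^{\mathcal E}$, put $|w|=\sum_ew_e$ and define the weighted Laplacian by $f^\top\mathcal L_wf=\sum_{(i,j)\in\mathcal E}w_{ij}(f_i-f_j)^2$. For a symmetric matrix $Z$, write $Z_+$ for its positive part and $Z[i,j]=Z_{ii}+Z_{jj}-2Z_{ij}$. The standard normal distribution function is $\Phi$. Constants $c,C>0$ are universal unless a dependence is indicated, and may change from line to line.

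## 3 GRAPH CONVOLUTIONAL NETWORKS

A *convolution* is a matrix $P$ with nonnegative entries that vanishes outside the diagonal and the edges. As in Chen et al. (2025), a linear GCN of depth $L$ returns $WP^LY$ for a scalar $W$. With $\tilde A=A+I$ and $\tilde D=D+I$, the GraphSAGE and original GCN convolutions are
$$S=\tilde D^{-1}\tilde A,\qquad T=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}.$$
They coincide on regular graphs. Since $\mathcal F_\Delta$ contains all constant signals, $\mathcal R_\Delta(K)$ is finite only if $K\mathbf 1=\mathbf 1$. We therefore take $W=1$ for convolutions whose rows sum to one.

Nonzero edge weights $w$ define the convolution
$$P_w=I-\mathcal L_w/\kappa(w),\qquad \kappa(w)=2\max_i\sum_jw_{ij}.$$
It is symmetric and stochastic, and its eigenvalues lie in $[0,1]$.

Many convolutions are computed from a fixed neighborhood of each node. Call a matrix $P$ *$r$-local* if

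- $P_{ij}=0$ whenever $\rho(i,j)>r$, and
- $P_{ij}=P_{i'j'}$ whenever an isomorphism between the subgraphs induced by $\mathcal N^r(i)$ and $\mathcal N^r(i')$ sends $(i,j)$ to $(i',j')$.

Both $S$ and $T$ are $2$-local, as are edge weights computed from the degrees of the endpoints and their number of common neighbors. Let $\mathcal K_r$ be the set of linear combinations of products of $r$-local matrices. It contains every linear network built from such matrices, of any depth and width, with or without skip connections.

## 4 THEORETICAL RESULTS FOR DEEP LINEAR GCNS

The main result shows that the linear GCN architecture is nearly optimal on every graph, once the convolution is chosen correctly.

**Theorem 1.** *Every connected graph has edge weights $w^*$, depending only on the graph, such that $P_*=P_{w^*}$ has the following property. For every $\Delta\in(0,1]$ there is a depth $L\le C_0\min\{n\Delta^{-2}\ell^3,\,n^6\}$, with $C_0$ universal, for which*
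$$\mathcal R_\Delta(P_*^L)\le C\,\ell^2(\log\ell)^4\,\mathcal R^*_\Delta .$$
*There is also a polynomial $\varphi$, depending on $\Delta$, with $\mathcal R_\Delta(\varphi(P_*))\le C\,\ell\,(\log\ell)^4\,\mathcal R^*_\Delta$.*

In particular, nonlinear activations, attention and additional channels can improve the worst-case risk of $P_*^LY$ by at most a polylogarithmic factor in $1/\Delta$. The weights are defined in Section 4.3. They involve neither the smoothness nor the fraction of labeled nodes, which has two consequences.

**Corollary 1.** *(a) Let $\hat L$ minimize $\|Y-P_*^LY\|_2^2+2\operatorname{Tr}(P_*^L)$ over $L\le C_0n^6$. For every $\Delta\in(0,1]$, the worst-case risk of $P_*^{\hat L}Y$ over $\mathcal F_\Delta$ is at most $C\ell^2(\log\ell)^4\mathcal R_\Delta^*$.*

*(b) Suppose that each $Y_i$ is observed independently with probability $p\ge\max\{\Delta,1/n\}$. Set $\tilde Y_i=Y_i/p$ if $Y_i$ is observed, and $\tilde Y_i=0$ otherwise. For a suitable $L$, the estimator $P_*^L\tilde Y$ is minimax optimal in this model over $\mathcal F_\Delta\cap[-1,1]^n$ within a factor $C\ell^2(\log\ell)^4$. The loss is averaged over all nodes.*

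The squared logarithm is unavoidable for estimators that average with fixed weights.

**Theorem 2.** *For every $\Delta\in(0,1]$ there is a connected graph on which every deterministic matrix $K$ with nonnegative entries satisfies*
$$\mathcal R_\Delta(K)\ge c\,\frac{\ell^2}{(\log\ell)^4}\,\mathcal R_\Delta^* .$$

This covers convolutions that depend on $\Delta$ or change from layer to layer, as well as depths that vary between nodes. Theorems 1 and 2 together determine the statistical price of the architecture. With the infimum running over all convolutions,
$$\sup_{\mathcal G}\ \inf_{P,L,W}\ \frac{\mathcal R_\Delta(WP^L)}{\mathcal R_\Delta^*}=\big(\log(1/\Delta)\big)^{2+o(1)}\qquad\text{as }\Delta\to0 .$$

### 4.1 A Square-Root Law for Standard Convolutions

**Theorem 3.** *If all degrees are at most $d$, then*
$$\inf_L\mathcal R_\Delta(S^L)\le C_d\sqrt{\ell\,\mathcal R_\Delta^*}.$$
*If the graph is also vertex-transitive, then $\inf_L\mathcal R_\Delta(S^L)\le C_d\,\ell^2\,\mathcal R_\Delta^*$.*

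Thus the standard convolution is nearly optimal on bounded-degree graphs whose nodes are all equivalent. Equal degrees do not suffice, as the next theorem shows.

**Theorem 4.** *For every $r\ge1$ there is $c_r>0$ with the following property. For every $\Delta\in(0,1]$ there are a connected $7$-regular graph and a signal $f^*\in\mathcal F_\Delta$ such that*
$$\mathcal R_\Delta^*\le C\Delta^2\ell^2\qquad\text{and}\qquad \mathbb E\Big[\inf_{K\in\mathcal K_r}\frac1n\|KY-f^*\|_2^2\Big]\ge c_r\frac{\Delta}{\ell}.$$

The infimum is inside the expectation, so the bound holds however the network weights are trained. On the same graph, Theorem 1 gives a GCN with risk $\Delta^2\ell^{4+o(1)}$.

The graph has two parts that look identical locally. One has bottlenecks that trap noise, and the other carries a slowly varying signal. The trapped noise and the signal lie in the same eigenspace of $A$, so no filter can separate them.

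### 4.2 Rates via Neighborhood Sizes

Define the local rate at node $i$, and its mean square, by
$$h_i=h_i(\Delta)=\min_{r=0,1,\dots}\big\{r\Delta+|\mathcal N^r(i)|^{-1/2}\big\},\qquad H=H(\Delta)=\frac1n\sum_ih_i^2 .$$

**Proposition 1.** *On every connected graph, $\;cH/\ell^2\le\mathcal R_\Delta^*\le H$.*

If $|\mathcal N^r(i)|\asymp r^k$ at the relevant radii, then $H\asymp\Delta^{2k/(k+2)}$. For $\Delta=n^{-1/k}$ this is the classical rate $n^{-2/(k+2)}$.

The depth in Theorem 1 may grow with $n$, and for symmetric convolutions it sometimes must. On a star, any symmetric stochastic convolution has $P_{ii}\ge1-2/(n-1)$ at half of the leaves, so the variance remains of order one for $L\le n$. If $\Delta$ is known, a nonsymmetric convolution avoids this.

**Proposition 2.** *For every connected graph and every $\Delta\in(0,1]$ there is a convolution $P$ such that, for all $L\ge8\ell/\Delta^2$ and all nodes $i$,*
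$$\sup_{f^*\in\mathcal F_\Delta}\mathbb E\big[((P^LY)_i-f_i^*)^2\big]\le233\,h_i^2\le C\inf_{\hat f}\sup_{f^*\in\mathcal F_\Delta}\mathbb E\big[(\hat f_i-f_i^*)^2\big].$$

Proposition 2 and Theorem 2 imply that the exponent $2$ in Proposition 1 is also optimal.

### 4.3 Construction of the Optimal Convolution

For $\Delta>0$ and edge weights $w$, let
$$\Lambda(\Delta)=\max\big\{\operatorname{Tr}Z:\ 0\preceq Z\preceq I,\ \ Z[i,j]\le\Delta^2\text{ for all }(i,j)\in\mathcal E\big\},\tag{1}$$
$$\Psi(w)=\operatorname{Tr}(I-\mathcal L_w)_+ .$$
The function $\Psi$ is a convex substitute for the number of small eigenvalues of $\mathcal L_w$. For $s>0$, let $v(s)$ minimize $\Psi(sv)$ over all weights with $|v|=n$. Put
$$s_j=4^j\Lambda(2^{-j})/n,\qquad k_n=\lceil2\log_2n\rceil+4 .$$
The weights in Theorem 1 are
$$w^*=\sum_{j=2}^{k_n}\frac1{j\log^3j}\sum_{m=0}^{\lceil4\log_2(2j)\rceil}v(2^ms_j).\tag{2}$$
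They are specified by $O(\log n\log\log n)$ semidefinite programs of polynomial size.

One can think of $s_j$ as the diffusion time needed at smoothness $2^{-j}$. If $b$ consecutive levels have comparable diffusion times, then (2) gives that time scale $b$ times as much weight. We show that the gap between $\Lambda$ and $n\mathcal R^*_\Delta$ is governed by the same number $b$. The two factors cancel, which yields the sharp exponent. Weighting scales by their local growth is an idea familiar from measured descent (Krauthgamer et al., 2005).

## 5 CONCLUSION

For signals with bounded differences along edges, no topology prevents a linear GCN from being nearly minimax optimal. The unavoidable loss is $\log^{2+o(1)}(1/\Delta)$, and one convolution per graph achieves it for all $\Delta$. Linear networks with locally defined convolutions can lose half of the exponent in the rate.

Three questions remain open. Theorems 1 and 2 differ by a power of $\log\log(1/\Delta)$. Theorem 4 does not cover nonlinear networks. Finally, we have run no experiments, and applications to large graphs would need a fast approximation of (2).

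## A PROOFS OF MAIN THEOREMS

For a given $\Delta\le1$, write
$$\delta(i,j)=\Delta\rho(i,j),\qquad B(i,t)=\{j:\delta(i,j)\le t\},\qquad \mu(U)=\sum_{i\in U}h_i^2 .$$
We repeatedly use
$$\Delta\le h_i\le1,\qquad|h_i-h_j|\le\delta(i,j),\qquad|B(i,h_i/2)|\le4/h_i^2,\qquad\mu(B(i,h_i/2))\le9.\tag{A.1}$$
The first bound is immediate. The second holds because $\mathcal N^r(i)\subseteq\mathcal N^{r+1}(j)$ for adjacent $i,j$. The third follows by taking $r=\lfloor h_i/(2\Delta)\rfloor$ in the definition of $h_i$. The fourth follows from the second and third.

The next three lemmas are proved in Appendix B. Appendices B and C do not use the theorems.

**Lemma 1.** *The function $\Psi$ is convex and nonincreasing in each weight. For $\Delta\in(0,1]$ and $\Lambda=\Lambda(\Delta)$, the following hold.*

*(a) $\Lambda=\min_{w}\{\Delta^2|w|+\Psi(w)\}$. Moreover, $n\mathcal R_\Delta((I-\mathcal L_w)_+)\le\Delta^2|w|+\Psi(w)$ for every $w$.*

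*(b) $\Lambda\ge n\Delta^2/2$. On $(0,\infty)$, $\Lambda(x)$ is nondecreasing and $\Lambda(x)/x^2$ is nonincreasing.*

*(c) Every $Z$ feasible in (1) satisfies $Z_{ii}\le h_i^2$. Moreover, $\Lambda\le nH\le C\ell^2\Lambda$.*

**Lemma 2.** *There is a set $\mathcal C\subseteq\mathcal V$ with $|\mathcal C|\le4nH$ and $\delta(i,\mathcal C)\le2h_i$ for all $i$. There are also disjoint sets $V_z$, $z\in\mathcal C$, such that $|V_z|=\lceil h_z^{-2}\rceil$, each $V_z$ is spanned by a tree rooted at $z$ of height at most $h_z/\Delta$, and $h_x\ge h_z/2$ for all $x\in V_z$.*

**Lemma 3.** *Let $\tau\ge3$, and let $\mathcal C\subseteq\mathcal V$ be any nonempty set such that*
$$4\sum_i\delta(i,\mathcal C)^2+(nH+9|\mathcal C|)\,e^{-\tau^2/324}\le\frac{\Lambda(\Delta)}{4\tau^2}.\tag{A.2}$$
*Then $n\mathcal R_\Delta^*\ge\Lambda(\Delta)/(8\tau^2)$.*

Since $H\le1$ and $\Lambda\ge n\Delta^2/2$, condition (A.2) holds with $\mathcal C=\mathcal V$ and $\tau^2=C\ell$. Hence
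$$\Lambda(\Delta)\le C\ell\,n\mathcal R_\Delta^*.\tag{A.3}$$
Testing between the constant signals $\pm n^{-1/2}\mathbf 1$ also gives
$$n\mathcal R_\Delta^*\ge\Phi(-1).\tag{A.4}$$

### A.1 Proof of Theorem 1

Since $\sum_{j\ge2}1/(j\log^2j)$ converges, $|w^*|\le Cn$. The number $\kappa=\kappa(w^*)$ satisfies $4|w^*|/n\le\kappa\le2|w^*|$. Write $\Delta_k=2^{-k}$ and $\Lambda_k=\Lambda(\Delta_k)$.

Fix $k$ with $4\le k\le k_n$. By Lemma 1(b), $s_j$ is nondecreasing in $j$. Therefore
$$J=\{j:\ k/2\le j\le k,\ s_j\ge s_k/k^4\}$$
has the form $\{k-b+1,\dots,k\}$ for some $1\le b\le k$.

*Step 1: the risk of the network.* By Lemma 1(a), there are weights $w$ with $|w|\le ns_k$ and $\Psi(w)\le\Lambda_k$. Monotonicity of $\Psi$ gives $\Psi(s\,v(s))\le\Lambda_k$ for all $s\ge s_k$.

For $j\in J$ we have $1\le s_k/s_j\le(2j)^4$. The inner sum in (2) therefore contains a term $v_j=v(s)$ with $s\in[s_k,2s_k]$, and this term satisfies $\Psi(2s_kv_j)\le\Lambda_k$. Set $t=2s_kk(\log k)^3/b$. Then $tw^*\ge b^{-1}\sum_{j\in J}2s_kv_j$ entrywise. Monotonicity and convexity of $\Psi$, together with $|w^*|\le Cn$, give
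$$\Psi(tw^*)\le\Lambda_k,\qquad t\Delta_k^2|w^*|\le C\,\frac{k\log^3k}{b}\,\Lambda_k.\tag{A.5}$$

Take $L=\lceil2\kappa tk\rceil$. By (A.5), at most $2\Lambda_k$ eigenvalues of $\mathcal L_{w^*}$ lie below $1/(2t)$. Every other eigenvalue $\lambda$ satisfies $(1-\lambda/\kappa)^{2L}\le e^{-2k}\le\Delta_k^2$. Thus
$$\|P_*^L\|_F^2\le2\Lambda_k+n\Delta_k^2\le4\Lambda_k.$$
On $[0,1]$ we have $(1-(1-x)^L)^2\le Lx$. Hence, for $f\in\mathcal F_{\Delta_k}$,
$$\|(I-P_*^L)f\|_2^2\le\frac L\kappa\,f^\top\mathcal L_{w^*}f\le2kt\Delta_k^2|w^*|+\frac{n\Delta_k^2}4 .$$
These bounds, (A.5) and Lemma 1(a) yield
$$n\mathcal R_{\Delta_k}(P_*^L)\le C\frac{k^2\log^3k}b\Lambda_k,\qquad n\mathcal R_{\Delta_k}\big((I-t\mathcal L_{w^*})_+\big)\le C\frac{k\log^3k}b\Lambda_k.\tag{A.6}$$
The second matrix is a polynomial in $P_*$, by interpolation on the spectrum.

*Step 2: the minimax lower bound.* We claim that
$$\Lambda_k\le C(b+\log k)\,n\mathcal R^*_{\Delta_k}.\tag{A.7}$$
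Let $k_0$ be a universal constant chosen below. If $b\ge k/2$ or $k\le k_0$, the claim follows from (A.3).

Otherwise, $j=k-b$ exceeds $k/2$ and is not in $J$, so $s_j<s_k/k^4$. Let $\mathcal C$ be the set given by Lemma 2 at level $\Delta_j$. Lemma 1(b,c) gives
$$nH(\Delta_k)+9|\mathcal C|\le Ck^2\Lambda_j\le Ck^24^b\Lambda_k$$
and
$$\Delta_k^2\sum_i\rho(i,\mathcal C)^2\le4^{1-b}nH(\Delta_j)\le Ck^24^{-b}\Lambda_j=Ck^2\frac{s_j}{s_k}\Lambda_k\le\frac{C\Lambda_k}{k^2}.$$
We check (A.2) at level $\Delta_k$ with $\tau^2=C_1(b+\log k)$. If $C_1$ is a large enough universal constant, the second term in (A.2) is at most $\Lambda_k/(8\tau^2)$. Since $\tau^2\le2C_1k$, the same holds for the first term once $k_0$ is large enough. Lemma 3 now gives (A.7).

Because $(b+\log k)/b\le2\log k$, inequalities (A.6) and (A.7) prove both risk bounds for $\Delta=\Delta_k$.

*Step 3: general $\Delta$.* Let $k$ be the smallest integer with $\Delta_k\le\Delta/16$. Then $4\le k\le C\ell$ and $\Delta\le32\Delta_k$.

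If $k\le k_n$, use the matrices constructed for $k$. The result follows from $\mathcal R_\Delta(K)\le32^2\mathcal R_{\Delta_k}(K)$ and $\mathcal R^*_{\Delta_k}\le\mathcal R^*_\Delta$.

If $k>k_n$, use the matrices constructed for $k_n$, and note that $\Delta\le16\Delta_{k_n}$. Taking $r=n$ in the definition of $h_i$ shows that $\Lambda_{k_n}\le nH(\Delta_{k_n})\le4$. The result then follows from (A.6) and (A.4).

In both cases $L\le Cn4^{k'}k'^2\log^3k'$ with $k'=\min\{k,k_n\}$, because $s_{k'}\le4^{k'}$. This gives the bound on the depth. ∎

### A.2 Proof of Corollary 1

(a) We use the following theorem of Kneip (1994), in the form stated in Bellec and Yang (2019, equation (1.6)). Consider a finite family of commuting symmetric matrices $0\preceq K\preceq I$ that is totally ordered by $\preceq$. Let $\hat K$ minimize $\|Y-KY\|_2^2+2\operatorname{Tr}K$ over the family, and let $R=\min_K\mathbb E\|KY-f^*\|_2^2$. Then
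$$\mathbb E\|\hat KY-f^*\|_2^2\le R+C\sqrt R+C.$$
The powers of $P_*$ form such a family. Theorem 1 and (A.4) give the claim.

(b) Put $\Delta'=\Delta\sqrt p$, so that $\log(16/\Delta')\le3\ell/2$. The $\tilde Y_i$ are independent, with means $f_i^*$ and variances at most $2/p$. The risk of $K\tilde Y$ is therefore at most $(2/p)\mathcal R_{\Delta'}(K)$.

At level $\Delta'$, the proof of Theorem 1 compares (A.6) with a lower bound coming either from Lemma 3, at a level at most $\Delta'$, or from (A.4). It suffices to show that these lower bounds, multiplied by $c/p$, hold in the present model.

The proof of Lemma 3 uses a random signal $f\in\mathcal F_{\Delta'}$ with $|f_i|\le h_i(\Delta')/9$. Taking $r=\lceil1/p\rceil-1\le n-1$ and using connectivity gives $h_i(\Delta')\le\Delta'/p+\sqrt p\le2\sqrt p$. Hence $f/\sqrt p\in\mathcal F_\Delta\cap[-1,1]^n$. With missing labels, the Kullback–Leibler divergence between the laws of the data under $f/\sqrt p$ and under $0$ is $\|f\|_2^2/2$. This is the only property of the data used in that proof, so its bound holds multiplied by $1/p$.

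For (A.4), use the signals $\pm(np)^{-1/2}\mathbf 1$. They lie in $[-1,1]^n$ and have divergence $2$, which gives the lower bound $c/(np)$ on the minimax risk. ∎

### A.3 Proof of Theorem 2

Since $\mathcal R_\Delta(K)\ge\mathcal R^*_\Delta$ on every graph, we may assume that $\Delta$ is below a universal constant. Consecutive terms of the sequence $(6/m)^m$ have ratio at most $m$. We can therefore choose a large integer $m$ with
$$(6/m)^m\le\Delta^2\le m\,(6/m)^m .$$
Let $\mathcal V=(\mathbb Z/m\mathbb Z)^m$, and join two distinct nodes if they differ by at most one in every coordinate. Then $n=m^m$ and $\ell\asymp m\log m$. It suffices to prove
$$\mathcal R_\Delta(K)\ge c\,m^2\Delta^2\qquad\text{and}\qquad\mathcal R_\Delta^*\le C\Delta^2\log^2m .$$

*Step 1: averaging estimators.* We may assume $K\mathbf 1=\mathbf 1$. Put $\psi(z)=m^{-1}\sum_j(1-\cos(2\pi z_j/m))$ and $U=\{z:\psi(z)\le\eta\}$, with $\eta>0$ chosen below. We have $1-\cos(2\pi y/m)\ge8y^2/m^2$ for $|y|\le m/2$. Markov's inequality applied to $e^{-m\psi/\eta}$ gives
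$$\frac{|U|}n\le\Big(\frac em\sum_{y\in\mathbb Z}e^{-8y^2/(\eta m^2)}\Big)^m\le\Big(\frac em+e\sqrt{\pi\eta/8}\Big)^m\le12^{-m}$$
for a small universal $\eta$ and all large $m$.

The $2m$ signals $\frac{\Delta m}{2\pi}\cos(2\pi x_j/m)$ and $\frac{\Delta m}{2\pi}\sin(2\pi x_j/m)$ belong to $\mathcal F_\Delta$. Their average squared bias at the node $x$ is
$$\frac{\Delta^2m^2}{8\pi^2}\cdot\frac1m\sum_{j=1}^m\Big|1-\sum_yK_{xy}e^{2\pi\mathrm i(y_j-x_j)/m}\Big|^2\ge\frac{\Delta^2m^2}{8\pi^2}\Big(\sum_yK_{xy}\psi(y-x)\Big)^2,$$
where we took real parts and used Jensen's inequality.

If row $x$ of $K$ puts mass at most $1/2$ on $x+U$, this is at least $cm^2\Delta^2$. Otherwise, by the Cauchy–Schwarz inequality, the variance at $x$ is at least
$$\frac1{4|U|}\ge\frac{12^m}{4n}\ge\frac{2^m\Delta^2}{4m}\ge m^2\Delta^2.$$
Averaging over $x$ proves the first bound.

*Step 2: an inequality for smooth signals.* Let $\Pi$ project onto the span of the Fourier characters whose frequency has at most $m/\log m$ nonzero coordinates. Its rank is at most $2^mm^{m/\log m}\le6^m\le n\Delta^2$. We claim that
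$$\frac1n\|g\|_2^2\le\frac2n\|\Pi g\|_2^2+C\Delta^2\log^2m\qquad\text{for all }g\in\mathcal F_{2\Delta}.\tag{A.8}$$

The path distance is the restriction of the $\ell_\infty$ distance on the torus $(\mathbb R/m\mathbb Z)^m$. So $\bar g(x)=\min_{y\in\mathcal V}\{g_y+2\Delta\|x-y\|_\infty\}$ is a $2\Delta$-Lipschitz extension of $g$ to this torus. By Rademacher's theorem, $\|\nabla\bar g\|_1\le2\Delta$ almost everywhere. If $[x]$ denotes the node obtained by rounding each coordinate, then $|\bar g(x)-g_{[x]}|\le\Delta$.

Let $X$ be uniform on the torus, and obtain $X'$ by resampling one uniformly chosen coordinate. Put $\gamma=\|g\|_2/\sqrt n$ and $u=\bar g|\bar g|$. Integrating along the resampled coordinate, a circle of length $m$, gives
$$\mathbb E|u(X)-u(X')|\le\frac1m\sum_{j=1}^m m\,\mathbb E|\partial_ju(X)|\le4\Delta\,\mathbb E|\bar g(X)|\le4\Delta(\gamma+\Delta).$$
For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|$. Hence
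$$\mathbb E\big(g_{[X]}-g_{[X']}\big)^2\le2\,\mathbb E\big(\bar g(X)-\bar g(X')\big)^2+8\Delta^2\le16\Delta\gamma+24\Delta^2 .$$
A character with $q$ nonzero frequency coordinates is an eigenfunction of the resampling operator with eigenvalue $1-q/m$. The left side is therefore at least $2\|g-\Pi g\|_2^2/(n\log m)$. Thus
$$\gamma^2\le\frac1n\|\Pi g\|_2^2+(8\Delta\gamma+12\Delta^2)\log m,$$
and (A.8) follows from $8\Delta\gamma\log m\le\gamma^2/2+32\Delta^2\log^2m$.

*Step 3: an estimator.* Let $\hat f$ be the minimizer of $\|\Pi(Y-f)\|_2$ over the polyhedron $\mathcal F_\Delta$ that has the smallest norm. Then $g=\hat f-f^*$ lies in $\mathcal F_{2\Delta}$, and $\mathbb E\|\Pi g\|_2^2\le4\,\mathbb E\|\Pi\varepsilon\|_2^2\le4n\Delta^2$. Inequality (A.8) proves the second bound. ∎

### A.4 Proof of Theorem 3

Let $\lambda_a$ and $\nu_a$ be the increasingly ordered eigenvalues of $\mathcal L$ and of $I-T=\tilde D^{-1/2}\mathcal L\tilde D^{-1/2}$. The Courant–Fischer theorem and $\mathcal L\preceq2D$ give
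$$\frac{\lambda_a}{d+1}\le\nu_a\le\frac{2d}{d+1},\qquad\lambda_a\le2d.$$
Hence $|1-\nu_a|\le1-\theta\lambda_a$ with $\theta=1/(d(d+1))$.

We have $S^L=\tilde D^{-1/2}T^L\tilde D^{1/2}$, and $(1-x^L)^2\le2L(1-x)$ on $[-1,1]$. It follows that $\|(I-S^L)f\|_2^2\le2Lf^\top\mathcal Lf$ and $\|S^L\|_F^2\le(d+1)\|T^L\|_F^2$. Therefore
$$\mathcal R_\Delta(S^L)\le dL\Delta^2+\frac{d+1}n\sum_ae^{-2\theta L\lambda_a}.\tag{A.9}$$

Write $\Lambda=\Lambda(\Delta)$. For $\lambda>0$, let $Z$ project onto the eigenvectors of $\mathcal L$ with eigenvalue at most $\lambda$, and let $N(\lambda)=\operatorname{Tr}Z$. For an edge $(i,j)$, the number $Z[i,j]$ is the maximum of $(u_i-u_j)^2$ over unit vectors $u$ in the range of $Z$. Since $(u_i-u_j)^2\le u^\top\mathcal Lu\le\lambda$, the matrix $Z$ is feasible in (1) at level $\sqrt\lambda$. Lemma 1(b) gives $N(\lambda)\le(1+\lambda/\Delta^2)\Lambda$, and so
$$\sum_ae^{-t\lambda_a}=\int_0^\infty te^{-t\lambda}N(\lambda)\,d\lambda\le\Lambda\Big(1+\frac1{t\Delta^2}\Big).$$
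Take $L=\lceil\Delta^{-2}\sqrt{\Lambda/n}\,\rceil$. Since $\Delta^2/2\le\Lambda/n\le1$, the right side of (A.9) is at most $C_d\sqrt{\Lambda/n}$. The first claim follows from (A.3).

If the graph is vertex-transitive, the sum of $Z[i,j]$ over the neighbors $j$ of $i$ does not depend on $i$. It therefore equals $2\operatorname{Tr}(Z\mathcal L)/n\le2\lambda N(\lambda)/n$. Scaling $Z$ down if necessary to make it feasible at level $\Delta$, we obtain
$$\Lambda\ge\min\{N(\lambda),\ n\Delta^2/(2\lambda)\}.$$
For $\lambda=n\Delta^2/(4\Lambda)$ this forces $N(\lambda)\le\Lambda$. With $L=\lceil\ell/(\theta\lambda)\rceil$, the sum in (A.9) is at most $\Lambda+n\Delta^2$. The risk is then at most $C_d\,\ell\Lambda/n$, and (A.3) gives the second claim. ∎

### A.5 Proof of Theorem 4

Let $a=\lceil\log_2(\ell/\Delta)\rceil$. Then $a\asymp\ell$ and $\ell/\Delta\le2^a\le2\ell/\Delta$.

*Step 1: an eigenvector on a tree.* Let $\mathcal T$ be the complete binary tree of height $a$. Consider the principal submatrix of its Laplacian indexed by one of the two subtrees below the root. Its smallest eigenvalue $\lambda$ is positive, and the constant test vector shows that $\lambda\le1/(2^a-1)$. By the Perron–Frobenius theorem, it has a positive eigenvector for $\lambda$.

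Place this vector on one subtree, its negative on the other, and zero at the root. After normalization, this is a unit eigenvector $u$ of the Laplacian of $\mathcal T$ with eigenvalue $\lambda$. For a non-root node $x$, summing the eigenvalue equation over the subtree $\mathcal T_x$ rooted at $x$ gives
$$u(x)-u(\operatorname{parent}(x))=\lambda\sum_{y\in\mathcal T_x}u(y).$$
Hence $|u|$ attains its maximum at a leaf $x_0$. Summing over the edges of $\mathcal T$ gives
$$\sum_{(x,y)}|u(x)-u(y)|\le a\lambda\|u\|_1\le2a2^{-a/2}=:\beta.$$

*Step 2: a smooth function with the same eigenvalue.* Color the edges of $\mathcal T$ properly with three colors. Color $k$ defines an involution $\sigma_k$ that swaps the endpoints of each edge of that color and fixes all other nodes. Then $\sum_{k=1}^3(u-u\circ\sigma_k)=\lambda u$.

As in the standard relation between a random walk and its exclusion process, define $F(\xi)=\sum_x\xi(x)u(x)$ for $\xi\in\{-1,1\}^{\mathcal T}$. Then
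$$\sum_{k=1}^3\big(F(\xi)-F(\xi\circ\sigma_k)\big)=\lambda F(\xi),\qquad|F(\xi)-F(\xi\circ\sigma_k)|\le2\beta .$$
The mean of $F^2$ is one. So the group generated by the maps $\xi\mapsto\xi\circ\sigma_k$ has an orbit $O$ on which the mean of $F^2$ is at least one. Since $\lambda>0$, the function $F$ sums to zero on $O$. It therefore changes sign on $O$, and some $\xi_0\in O$ satisfies $|F(\xi_0)|\le2\beta$.

*Step 3: joining two parts.* Let $\mathcal T'$ be the complete binary tree of height $2a$, and let $X_1=O\times\mathcal T'$. Let $X_2$ be a complete binary tree with $|X_1|\le|X_2|\le3|X_1|$. The bottom levels of $X_2$ form $M$ disjoint copies of $\mathcal T$, where $M\ge\max\{2,\,2^{-a-1}|X_2|\}$. Define seven involutions of $X=X_1\sqcup X_2$ as follows.

- On $X_1$, the maps $\tau_1,\tau_2,\tau_3$ act on the factor $O$ as in Step 2. The maps $\tau_4,\tau_5,\tau_6$ act on the factor $\mathcal T'$ through a proper edge coloring.
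- On $X_2$, the maps $\tau_1,\tau_2,\tau_3$ act through a proper edge coloring, and $\tau_4,\tau_5,\tau_6$ are the identity.
- The map $\tau_7$ swaps one point of $\{\xi_0\}\times\mathcal T'$ with the leaf $x_0$ of the first copy of $\mathcal T$, and fixes all other points.

These involutions generate a transitive action on $X$. Let $\mathcal L_Xg=\sum_{k=1}^7(g-g\circ\tau_k)$.

Define $U$ to equal $F$ on $X_1$, to equal $F(\xi_0)u/u(x_0)$ on the first copy of $\mathcal T$, and to vanish elsewhere. Since $u$ vanishes at the root of $\mathcal T$ and $U\circ\tau_7=U$, we have $\mathcal L_XU=\lambda U$. Moreover, $|U-U\circ\tau_k|\le4\beta$ for all $k$, and the mean of $U^2$ over $X$ is at least $1/4$.

Placing $u$ on any other copy of $\mathcal T$, and zero elsewhere, gives another eigenfunction with eigenvalue $\lambda$. There are $M-1\ge2^{-a-3}|X|$ of these. Their supports are disjoint from each other and from that of $U$.

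*Step 4: removing short cycles.* The free product of seven groups of order two is residually finite. Hence there is a finite group $\Gamma$, depending only on $r$, with involutions $\gamma_1,\dots,\gamma_7$ such that no nonempty word of length at most $2r+1$ with distinct consecutive letters equals the identity.

On $X\times\Gamma$, join $(x,\gamma)$ to $(\tau_kx,\gamma\gamma_k)$ for $k=1,\dots,7$. Let $\mathcal G$ be a connected component. It is simple and $7$-regular, and it has no cycle of length at most $2r+1$. By transitivity, its projection onto $X$ has fibers of one common size, between $1$ and $|\Gamma|$. Eigenfunctions of $\mathcal L_X$ pull back to eigenvectors of $\mathcal L=7I-A$ with the same eigenvalue.

Every point of $X$ lies in a complete binary tree of height $2a$ whose edges are moves $\tau_k$. Lifting paths shows that $|\mathcal N^{4a}(i)|\ge4^a\ge\Delta^{-2}$ for every node $i$ of $\mathcal G$. Thus $h_i\le(4a+1)\Delta$, and Proposition 1 gives $\mathcal R_\Delta^*\le C\Delta^2\ell^2$.

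Every $\mathcal N^r(i)$ induces a ball of the $7$-regular tree. An $r$-local matrix is therefore a linear combination of the matrices $A_q=(\mathbf 1\{\rho(i,j)=q\})_{i,j}$ with $q\le r$. In this range,
$$A_0=I,\qquad A_1=A,\qquad A_2=A^2-7I,\qquad A_{q+1}=A_qA-6A_{q-1}\quad(q\ge2).$$
Hence every $K\in\mathcal K_r$ is a polynomial in $A$.

*Step 5: the error.* Let $f^*$ be the pull-back of $\Delta U/(4\beta)$, so that $f^*\in\mathcal F_\Delta$. Let $\Pi$ project onto the $\lambda$-eigenspace of $\mathcal L$, and let $N+1$ be its rank. Then $\Pi f^*=f^*$, $N\ge1$, and
$$\|f^*\|_2^2\ge\frac{n\Delta^2}{64\beta^2}\ge c\,\frac{n\Delta}\ell,\qquad N\ge M-1\ge\frac{n2^{-a-3}}{|\Gamma|}\ge c_r\frac{n\Delta}\ell .$$

For $K\in\mathcal K_r$, the vector $\Pi KY$ is a scalar multiple of $\Pi Y$. So $\|KY-f^*\|_2$ is at least the distance from $f^*$ to the line spanned by $\Pi Y$. Write $\Pi\varepsilon=\zeta f^*/\|f^*\|_2+\varepsilon'$ with $\varepsilon'\perp f^*$. The squared distance equals
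$$\frac{\|f^*\|_2^2\,\|\varepsilon'\|_2^2}{(\|f^*\|_2+\zeta)^2+\|\varepsilon'\|_2^2}.$$
Here $\zeta$ is standard normal and independent of $\|\varepsilon'\|_2^2\sim\chi_N^2$. By the Paley–Zygmund inequality, the event $\{|\zeta|\le1,\ \|\varepsilon'\|_2^2\ge N/2\}$ has probability at least a universal constant. On this event the ratio is at least $c\min\{\|f^*\|_2^2,N\}\ge c_rn\Delta/\ell$. ∎

## B PROOFS OF AUXILIARY LEMMAS

### B.1 Proof of Lemma 1

We have $\Psi(w)=\max_{0\preceq Z\preceq I}\{\operatorname{Tr}Z-\sum_{(i,j)\in\mathcal E}w_{ij}Z[i,j]\}$. This is a maximum of nonincreasing affine functions of $w$, so it is convex and nonincreasing.

(a) The Lagrange dual function of (1) is $\Delta^2|w|+\Psi(w)$. A small positive multiple of $I$ is strictly feasible, so strong duality holds and the dual minimum is attained. For $K=(I-\mathcal L_w)_+$ we have $(I-K)^2\preceq\mathcal L_w$ and $\operatorname{Tr}K^2\le\Psi(w)$. This gives the risk bound, and in particular $n\mathcal R_\Delta^*\le\Lambda$.

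(b) The matrix $\Delta^2I/2$ is feasible. The feasible set grows with the level. If $Z$ is feasible at level $y\ge x$, then $(x/y)^2Z$ is feasible at level $x$.

(c) Suppose $Z_{ii}>0$, and let $g=Ze_i/\sqrt{Z_{ii}}$. Since $Z^2\preceq Z$, we have $\|g\|_2\le1$. The Cauchy–Schwarz inequality for the form $Z$ gives $|g_x-g_y|^2\le Z[x,y]\le\Delta^2$ on edges. Comparing $g_i$ with the mean of $g$ over $\mathcal N^r(i)$ shows that
$$\sqrt{Z_{ii}}=g_i\le r\Delta+|\mathcal N^r(i)|^{-1/2}\qquad\text{for every }r.$$
Thus $Z_{ii}\le h_i^2$ and $\Lambda\le nH$. Finally, Proposition 1 and part (a) give $nH\le C\ell^2n\mathcal R_\Delta^*\le C\ell^2\Lambda$. ∎

### B.2 Proof of Lemma 2

We use the greedy rule of Mettu and Plaxton (2003). Process the nodes in nondecreasing order of $h$. Add $z$ to $\mathcal C$ if $\delta(z,z')>2h_z$ for every $z'$ already added. Then $\delta(i,\mathcal C)\le2h_i$ for all $i$.

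The radius $r$ that attains $h_z$ satisfies $r\le h_z/\Delta$ and $|\mathcal N^r(z)|\ge h_z^{-2}$. Let $V_z$ consist of the first $\lceil h_z^{-2}\rceil$ nodes of a breadth-first search from $z$. The search tree spans $V_z$, and $V_z\subseteq B(z,h_z)$. Distinct $z,z'\in\mathcal C$ satisfy $\delta(z,z')>h_z+h_{z'}$, so the sets $V_z$ are disjoint.

Let $x\in V_z$ with $h_x<h_z$. Some $z'$ added before $z$ satisfies $\delta(x,z')\le2h_x$. Then $2h_z<\delta(z,z')\le h_z+2h_x$, so $h_x>h_z/2$. It follows that $\mu(V_z)\ge1/4$, and hence $|\mathcal C|\le4\mu(\mathcal V)=4nH$. ∎

### B.3 Proof of Lemma 3

Let $Z$ attain (1), draw $u\sim N(0,Z/\tau^2)$, and put $v=\mathbb E\|u\|_2^2=\Lambda(\Delta)/\tau^2$. By Lemma 1(c), $u_i$ has standard deviation at most $h_i/\tau$. By the triangle inequality along a shortest path, $u_i-u_j$ has standard deviation at most $\delta(i,j)/\tau$.

*Step 1: repairing $u$.* Define
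$$F_i=\min_{z\in\mathcal C}\big\{\max(u_z,-h_z/9)+\delta(i,z)\big\},\qquad f_i=\min\{F_i,\ h_i/9\}.$$
By (A.1), we always have $f\in\mathcal F_\Delta$ and $|f_i|\le h_i/9$.

Let $\mathcal C_i=\mathcal C\cap B(i,h_i/4)$ and $q_i=\delta(i,\mathcal C)$. Call $i$ *good* if
$$|u_i|\le h_i/9\qquad\text{and}\qquad|u_i-u_z|\le\delta(i,z)\ \text{ for all }z\in\mathcal C_i.$$
We show that $0\le f_i-u_i\le2q_i$ at every good node.

For the lower bound, consider the terms in the minimum defining $F_i$. Those with $z\in\mathcal C_i$ are at least $u_i$. Those with $z\notin\mathcal C_i$ are at least $-h_i/9+\frac89\delta(i,z)\ge h_i/9\ge u_i$. So $f_i\ge u_i$.

For the upper bound, if $q_i>h_i/4$ then $f_i-u_i\le2h_i/9\le2q_i$. Otherwise, a nearest $z\in\mathcal C$ lies in $\mathcal C_i$. Both $u_z$ and $-h_z/9$ are then at most $u_i+q_i$, so $f_i\le u_i+2q_i$.

The event that $i$ is not good is a union of $1+|\mathcal C_i|$ events, each of probability at most $2e^{-\tau^2/162}$. We always have $|f_i-u_i|\le h_i/9+|u_i|$, and since $\tau\ge3$ this variable has $L^4$ norm at most $0.6h_i$. The Cauchy–Schwarz inequality, applied to each event, gives
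$$\mathbb E\big[(f_i-u_i)^2\mathbf 1\{i\text{ is not good}\}\big]\le(1+|\mathcal C_i|)\,h_i^2\,e^{-\tau^2/324}.$$
If $z\in\mathcal C_i$, then $h_i\le4h_z/3$, and so $i\in B(z,h_z/2)$. By (A.1), $\sum_i|\mathcal C_i|h_i^2\le9|\mathcal C|$. Summing over $i$ and using (A.2) gives
$$\mathbb E\|f-u\|_2^2\le v/4,\qquad\text{and hence}\qquad\mathbb E\|f\|_2^2\le9v/4.$$

*Step 2: an information bound.* Let $Y=f+\varepsilon$, with $\varepsilon$ independent of $u$. The mutual information $I(u;Y)$ is at most the mean Kullback–Leibler divergence from the law of the data under the zero signal. Thus
$$I(u;Y)\le\tfrac12\mathbb E\|f\|_2^2\le9v/8.$$
In an eigenbasis of $Z$, the coordinates $u^{(a)}$ of $u$ are independent Gaussians with variances $\sigma_a^2\le\tau^{-2}$. By independence, the numbers $I_a=I(u^{(a)};Y)$ sum to at most $I(u;Y)$.

By the Gaussian rate–distortion bound, every estimator of $u^{(a)}$ has mean squared error at least $\sigma_a^2e^{-2I_a}\ge\sigma_a^2-2I_a/\tau^2$. So every estimator $\hat f$ satisfies
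$$\mathbb E\|\hat f-u\|_2^2\ge v-\frac{9v}{4\tau^2}\ge\frac{3v}4 .$$
The triangle inequality in $L^2$ gives $\mathbb E\|\hat f-f\|_2^2\ge(\sqrt3/2-1/2)^2v\ge v/8$. Since $f$ takes values in $\mathcal F_\Delta$, this is a lower bound on $n\mathcal R_\Delta^*$. ∎

## C PROOFS OF PROPOSITIONS

### C.1 Proof of Proposition 1

For the upper bound, average $Y$ over $\mathcal N^r(i)$, where $r$ attains $h_i$. This is the local average of Chen et al. (2025) with a node-dependent radius. Its error at $i$ is at most $r^2\Delta^2+|\mathcal N^r(i)|^{-1}\le h_i^2$.

For the lower bound we use ball growing (Awerbuch, 1985). Put $m=\lceil\log_2(9/\Delta^2)\rceil$ and $\eta=1/(2m)$. Start with $U=\mathcal V$. Pick $z\in U$ and set $U_t=U\cap B(z,t\eta h_z)$ for $t=0,\dots,m$. By (A.1), $\mu(U_0)\ge\Delta^2$ and $\mu(U_m)\le9$. So some $t<m$ satisfies $\mu(U_{t+1})\le2\mu(U_t)$. Keep the set $U_t$, delete $U_{t+1}$ from $U$, and repeat until $U$ is empty. The kept sets $Q_1,Q_2,\dots$ satisfy $\sum_a\mu(Q_a)\ge nH/2$.

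Let $x\in Q_a$ and $y\in Q_b$ with $a<b$, and let $z$ be the center used for $Q_a$. Then $\delta(x,y)>\eta h_z\ge2\eta h_x/3$. Together with $h_y\le h_x+\delta(x,y)$, this gives
$$\delta(x,y)\ge\eta(h_x+h_y)/4.$$
Define
$$g_a(j)=\max_{x\in Q_a}\big(\eta h_x/4-\delta(x,j)\big)_+ .$$
Each $g_a$ lies in $\mathcal F_\Delta$. If $g_a(j)>0$ and $g_b(j')>0$ with $a\ne b$, the separation above gives $g_a(j)+g_b(j')\le\delta(j,j')$. Hence the $g_a$ have disjoint supports, and $\sum_a\xi_ag_a\in\mathcal F_\Delta$ for all signs $\xi_a$.

Moreover, $g_a$ is supported in $B(z,h_z/2)$ and is bounded by $3\eta h_z/8$. By (A.1),
$$\eta^2\mu(Q_a)/16\le\|g_a\|_2^2\le1.$$

Choose the signs independently and uniformly. Any test for $\xi_a$ errs with probability at least $\Phi(-\|g_a\|_2)\ge\Phi(-1)$. If $\xi_a\langle\hat f,g_a\rangle\le0$, the squared error of $\hat f$ on the support of $g_a$ is at least $\|g_a\|_2^2$. Therefore
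$$n\mathcal R_\Delta^*\ge\Phi(-1)\sum_a\|g_a\|_2^2\ge\frac{\Phi(-1)}{32}\,\eta^2nH\ge\frac{c\,nH}{\ell^2}.\qquad∎$$

### C.2 Proof of Proposition 2

Take the sets $V_z$ and their spanning trees from Lemma 2. For a node $i$ outside $\bigcup_zV_z$, set $P_{ij}=1$ for one neighbor $j$ that is closer to this union.

Inside $V_z$ we weight edges by subtree sizes, as in Olesker-Taylor and Zanetti (2021). Let $m=|V_z|\le2h_z^{-2}$. Give each tree edge $e$ the weight $w_e=m_e/(4m)$, where $m_e$ is the number of nodes below $e$. Set $P=I-\mathcal L_w$ on $V_z$, and set all remaining entries of $P$ to zero. All weighted degrees are at most $1/2$, so this block is symmetric and stochastic, with eigenvalues in $[0,1]$.

For $u$ with mean zero on $V_z$, the Cauchy–Schwarz inequality along the paths to the root gives
$$\|u\|_2^2\le\sum_{x\in V_z}(u_x-u_z)^2\le\frac{h_z}\Delta\cdot4m\,u^\top\mathcal L_wu\le\frac8{\Delta^2}\,u^\top\mathcal L_wu.$$
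Hence, for $x\in V_z$ and $t\ge8\Delta^{-2}\log(1/\Delta)$,
$$\sum_y(P^t)_{xy}^2\le\frac1m+e^{-t\Delta^2/4}\le h_z^2+\Delta^2 .$$

The walk with transition matrix $P$ started at $i$ moves deterministically to a node $x$ of some $V_z$, with $\delta(i,x)\le2h_i$. This takes at most $2/\Delta$ steps, and the walk then stays in $V_z$. By Lemma 2 and (A.1), $h_z\le2h_x\le6h_i$. For $L\ge8\ell/\Delta^2$, the bias at $i$ is therefore at most $2h_i+2h_z\le14h_i$, and the variance is at most $h_z^2+\Delta^2\le37h_i^2$. This gives the bound $233h_i^2$.

For the second inequality, let $g_j=(h_i/2-\delta(i,j))_+$. Then $\pm g\in\mathcal F_\Delta$, and $\|g\|_2\le1$ by (A.1). Testing between $g$ and $-g$ shows that every estimator has worst-case error at least $\Phi(-1)h_i^2/4$ at node $i$. ∎
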